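\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{\LARGE \bf Quadratic Social Shaping over a Finite Horizon:\\ A Proof by Two Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns multi-agent systems (MAS) in which $n$ agents with linear dynamics, quadratic utilities and quadratic consumption trade a resource over a finite horizon. Given bounds on the system data and a positive total supply, Salehi, Chen, Petersen, Ratnam and Shi found an explicit range of state weights for which competitive equilibrium prices stay below a prescribed threshold. Their proof reduces each agent's problem to a linear quadratic regulator (LQR) and estimates its Riccati recursion. We obtain their theorem directly from the definition of equilibrium, by observing that no agent gains from switching off its input or from selling a little more. Under the same assumptions, this argument enlarges the range by a factor of at least $\sqrt n$. An example shows that no larger factor holds for all system data.
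\end{abstract}

\section{INTRODUCTION}

In a self-sustained MAS, agents produce a resource locally, spend it on controlling their own states, and trade the remainder. Under convexity assumptions, such a market has a competitive equilibrium, and this equilibrium maximizes social welfare \cite{chen}. Its prices can nevertheless be very high. Social shaping \cite{chen,static} restricts the utility functions that agents may choose so that prices remain affordable.

Salehi, Chen, Petersen, Ratnam and Shi \cite{source} studied social shaping for dynamic agents. Alongside an implicit criterion and a bisection algorithm, they gave two explicit sets of admissible quadratic utilities. The first comes from quadratic programming \cite[Theorem~2]{source}. The second comes from dynamic programming \cite[Theorem~3]{source} and contains the first, so we regard it as their main theorem. Its proof establishes the sign of the prices, eliminates the trades by slack variables, solves the resulting LQR problem, and bounds the Riccati matrices by backward induction. The extended version \cite{journal} takes the same route, and we know of no other proof.

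In this paper, we show that these steps can be replaced by comparing the equilibrium with two other plans. We work under the assumptions of \cite[Theorem~3]{source}, recalled as Assumptions~\ref{a:quad} and~\ref{a:bounds} below.
\begin{itemize}
\item We give a short proof of that theorem. It needs only the definition of equilibrium and elementary norm inequalities, and it quotes no earlier result.
\item The same proof shows that the bound on the state weights may be multiplied by $\sqrt n$, where $n$ is the number of agents. A scalar example shows that this is the largest factor valid for all system data.
\end{itemize}

Section~\ref{s:problem} sets up the model and the problem. Section~\ref{s:main} contains the proof and relates it to earlier arguments. Section~\ref{s:example} gives the example, and Section~\ref{s:end} concludes.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm, and $\mathbf I$ for an identity matrix. Symmetric matrices are compared in the semidefinite order. Empty sums equal zero.

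\section{Problem Formulation}\label{s:problem}

This section recalls the quadratic setting of \cite{source}.

\subsection{The Quadratic Multi-agent Model}

The agents are $i\in\mathcal V=\{1,\dots,n\}$ and the time steps are $t\in\mathcal T=\{0,\dots,N-1\}$. Starting from a given $\mathbf x_i(0)\in\mathbb R^d$, agent $i$ chooses inputs $\mathbf u_i(t)\in\mathbb R^m$ and evolves by
\begin{equation}\label{e:dyn}
\mathbf x_i(t+1)=\mathbf A_i\mathbf x_i(t)+\mathbf B_i\mathbf u_i(t),\quad t\in\mathcal T.
\end{equation}
At time $t$ it has a supply $a_i(t)\ge0$ and consumes $\mathbf u_i^\top(t)\mathbf H_i\mathbf u_i(t)$. It sells an amount $e_i(t)\in\mathbb R$, negative for a purchase, subject to
\begin{equation}\label{e:feas}
e_i(t)\le a_i(t)-\mathbf u_i^\top(t)\mathbf H_i\mathbf u_i(t),\quad t\in\mathcal T.
\end{equation}
The total supply $C(t):=\sum_{i=1}^n a_i(t)$ is positive for every $t\in\mathcal T$. At prices $\boldsymbol\lambda=(\lambda_0,\dots,\lambda_{N-1})^\top$, the payoff of agent $i$ is its income minus its input cost and its state cost:
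\begin{multline}\label{e:payoff}
\sum_{t=0}^{N-1}\lambda_te_i(t)-\sum_{t=0}^{N-1}\mathbf u_i^\top(t)\mathbf R_i\mathbf u_i(t)\\
-\sum_{t=0}^{N}\mathbf x_i^\top(t)\mathbf Q_i\mathbf x_i(t).
\end{multline}

\begin{assumption}\label{a:quad}
The matrices $\mathbf Q_i$, $\mathbf R_i$ and $\mathbf H_i$ are symmetric and positive definite for every $i\in\mathcal V$.
\end{assumption}

\begin{assumption}\label{a:bounds}
There are constants $\alpha,\beta,\gamma,\rho>0$ with $\|\mathbf A_i\|\le\alpha$, $\|\mathbf B_i\|\le\beta$, $\|\mathbf x_i(0)\|\le\gamma$ and $\mathbf H_i\ge\rho\mathbf I$ for every $i\in\mathcal V$.
\end{assumption}

\subsection{Competitive Equilibrium}

A \emph{plan} $(\mathbf U,\mathbf E)$ lists the inputs and trades of all agents at all times. We call it \emph{feasible} if every agent satisfies \eqref{e:feas}. The trades of a feasible plan need not sum to zero.

\begin{definition}\label{d:ce}
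Prices $\boldsymbol\lambda^\ast$ and a feasible plan $(\mathbf U^\ast,\mathbf E^\ast)$ form a \emph{competitive equilibrium} if
\begin{itemize}
\item[(i)] at the prices $\boldsymbol\lambda^\ast$, each agent's inputs and trades maximize \eqref{e:payoff} subject to \eqref{e:dyn} and \eqref{e:feas};
\item[(ii)] $\sum_{i=1}^n e_i^\ast(t)=0$ for every $t\in\mathcal T$.
\end{itemize}
\end{definition}

\subsection{Social Shaping Problem}

Given a threshold $\lambda^\dag>0$, the task is to find $\delta_{\max}>0$ such that no equilibrium price exceeds $\lambda^\dag$ when $\|\mathbf Q_i\|\le\delta_{\max}$ for all $i\in\mathcal V$. For $k\in\mathcal T$, put
\begin{align*}
\Gamma_k&:=\gamma\sum_{t=k+1}^N\alpha^{2t-k-1},\\
\Delta_k&:=\beta\sum_{t=k+1}^N\sum_{j=0}^{k-1}\sqrt{\frac{C(j)}{\rho}}\,\alpha^{2t-j-k-2}.
\end{align*}
Let $\mathscr S_\ast$ be the set of all $\delta_{\max}>0$ satisfying
\begin{equation}\label{e:set}
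\delta_{\max}(\Gamma_k+\Delta_k)\le\frac{\sqrt{C(k)\rho}}{n\beta}\,\lambda^\dag
\quad\text{for all }k\in\mathcal T.
\end{equation}
Theorem~3 of \cite{source} states that every $\delta_{\max}\in\mathscr S_\ast$ solves the problem. The condition for $k=0$, listed separately there, is included in \eqref{e:set} because $\Delta_0=0$. Theorem~2 of \cite{source} makes the same assertion for the subset of $\mathscr S_\ast$ obtained by adding the terms $k<j<t$ to the inner sum in $\Delta_k$.

\section{Quadratic Social Shaping}\label{s:main}

In this section, we prove a price bound that contains both theorems.

\subsection{Deviation Approach}

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:quad} and~\ref{a:bounds} hold, and let $\|\mathbf Q_i\|\le\delta_{\max}$ for all $i\in\mathcal V$. Then every competitive equilibrium satisfies
\begin{equation}\label{e:main}
\lambda_k^\ast\le\frac{\beta\,\delta_{\max}}{\sqrt{C(k)\rho}}\big(\sqrt n\,\Gamma_k+\Delta_k\big),\quad k\in\mathcal T.
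\end{equation}
In particular, if $\delta_{\max}\in\mathscr S_\ast$, then $\lambda_k^\ast\le\lambda^\dag/\sqrt n\le\lambda^\dag$ for all $k\in\mathcal T$.
\end{theorem}

\begin{proof}
Stack the agents' states and inputs into $\mathbf x(t)$ and $\mathbf u(t)$, and let $\mathbf A,\mathbf B,\mathbf Q,\mathbf H$ be the corresponding block diagonal matrices. These obey the same bounds as their blocks, and $\|\mathbf x(0)\|\le\sqrt n\,\gamma$. Summing \eqref{e:feas} over $i$ and using Definition~\ref{d:ce}(ii) gives
\begin{equation}\label{e:supply}
\rho\|\mathbf u^\ast(t)\|^2\le\mathbf u^{\ast\top}(t)\mathbf H\mathbf u^\ast(t)\le C(t),\quad t\in\mathcal T.
\end{equation}

Fix $k\in\mathcal T$. We may assume $\lambda_k^\ast>0$, since otherwise \eqref{e:main} is clear. On sequences indexed by $t=k+1,\dots,N$, use the norm given by
\[
|\mathbf y|^2:=\sum_{t=k+1}^N\mathbf y^\top(t)\mathbf Q\mathbf y(t).
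\]
Thus $|\mathbf x^\ast|^2$ is the total state cost after time $k$ at the equilibrium. Set
\[
\mathbf z(t):=\mathbf A^{t-k}\mathbf x^\ast(k),\qquad
\mathbf v(t):=\mathbf A^{t-k-1}\mathbf B\mathbf u^\ast(k).
\]
By Definition~\ref{d:ce}(i), no feasible plan has a larger total payoff at the prices $\boldsymbol\lambda^\ast$ than the equilibrium plan. We test two deviations from that plan. Neither changes the states up to time $k$, and neither raises the input cost.

\emph{Switching off.} Let every agent use zero input from time $k$ on and keep all its trades. This is feasible because consumption does not rise. The income is unchanged and the states after time $k$ become $\mathbf z$, so
\begin{equation}\label{e:off}
|\mathbf x^\ast|\le|\mathbf z|.
\end{equation}

\emph{Selling a little more.} Instead, at time $k$ only, let every agent multiply its input by $1-\varepsilon$, where $0<\varepsilon<1$, and trade so that \eqref{e:feas} is an equality. By \eqref{e:supply}, the total sale at time $k$ rises from $0$ to at least $C(k)-(1-\varepsilon)^2C(k)$. The states after time $k$ become $\mathbf x^\ast-\varepsilon\mathbf v$. The extra income cannot exceed the extra state cost, so
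\begin{align*}
(2\varepsilon-\varepsilon^2)\lambda_k^\ast C(k)
&\le|\mathbf x^\ast-\varepsilon\mathbf v|^2-|\mathbf x^\ast|^2\\
&\le2\varepsilon|\mathbf x^\ast|\,|\mathbf v|+\varepsilon^2|\mathbf v|^2.
\end{align*}
Divide by $2\varepsilon$, let $\varepsilon\to0$, and use \eqref{e:off} to get
\begin{equation}\label{e:key}
\lambda_k^\ast C(k)\le|\mathbf z|\,|\mathbf v|.
\end{equation}

It remains to insert the bounds on the data. With $S:=\sum_{t=k+1}^N\alpha^{2(t-k-1)}$, the definitions of $\mathbf z$ and $\mathbf v$, together with \eqref{e:dyn} and \eqref{e:supply}, give
\begin{align*}
|\mathbf z|&\le\sqrt{\delta_{\max}S}\;\alpha\|\mathbf x^\ast(k)\|,\\
|\mathbf v|&\le\sqrt{\delta_{\max}S}\;\beta\sqrt{C(k)/\rho},\\
\|\mathbf x^\ast(k)\|&\le\sqrt n\,\gamma\alpha^k+\beta\sum_{j=0}^{k-1}\alpha^{k-1-j}\sqrt{C(j)/\rho}.
\end{align*}
Multiplied by $\alpha S$, the last line reads $\alpha S\|\mathbf x^\ast(k)\|\le\sqrt n\,\Gamma_k+\Delta_k$. Hence \eqref{e:key} yields \eqref{e:main}. The final assertion follows from \eqref{e:set}, since $\sqrt n\,\Gamma_k+\Delta_k\le\sqrt n\,(\Gamma_k+\Delta_k)$.
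\end{proof}

\medskip

The bound \eqref{e:main} is linear in $\delta_{\max}$. Therefore every element of the enlarged set $\sqrt n\,\mathscr S_\ast$ also solves the social shaping problem.

\subsection{Relation to the Earlier Approaches}

The input bound \eqref{e:supply} and the estimate of the state in terms of past inputs are taken from \cite{source}, where they are applied to one agent at a time. Applying them to the stacked system is what saves the factor $\sqrt n$.

The second deviation is a one-sided form of a step in the quadratic programming proof of \cite{source}, which multiplies a stationarity condition by $\mathbf u_i^\top(k)$. It is also related to the classical bound on Lagrange multipliers obtained from a Slater point; see, e.g., \cite{nedic}. We apply it to the original constrained problem, where it needs only the inequality \eqref{e:supply}. For this reason we never have to show that prices are nonnegative, that demand equals supply at a positive price, or that the trades can be eliminated.

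The quadratic programming proof goes on to bound the inputs after time $k$ one by one, which produces the extra terms $k<j<t$. In \cite{source,journal}, these terms are removed by means of the LQR feedback law and the Riccati recursion. Here the single comparison \eqref{e:off} does that work. Bounding an optimal cost by the cost of a trial input, such as zero, is a standard device in linear quadratic control \cite{anderson}. Our observation is that, with the trades held fixed, this comparison involves no prices and controls exactly the quantity $|\mathbf x^\ast|$ that the second deviation leaves open.

\section{An Extremal Example}\label{s:example}

The following example plays no part in the proof of Theorem~\ref{t:main}. It shows that the bound is asymptotically attained for large initial states.

\begin{example}
Fix $n$, $N$, positive supplies $C(t)$, and $\alpha,\beta,\rho,\delta_{\max}>0$. Take identical scalar agents with
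\begin{gather*}
A_i=\alpha,\quad B_i=\beta,\quad H_i=\rho,\quad Q_i=\delta_{\max},\\
R_i=1,\quad x_i(0)=\gamma,\quad a_i(t)=C(t)/n.
\end{gather*}
Put $c_t:=\sqrt{C(t)/(n\rho)}$. The plan $u_i^\ast(t)=-c_t$, $e_i^\ast(t)=0$ has balanced trades and satisfies \eqref{e:feas} with equality. Its states are
\[
x_i^\ast(t)=\gamma\alpha^t-\beta\sum_{j=0}^{t-1}\alpha^{t-1-j}c_j.
\]
Define the prices by
\begin{equation}\label{e:stat}
(1+\rho\lambda_k^\ast)\,c_k=\beta\delta_{\max}\sum_{t=k+1}^N\alpha^{t-k-1}x_i^\ast(t).
\end{equation}
As $\gamma\to\infty$ with the other data fixed,
\begin{equation}\label{e:asym}
\lambda_k^\ast=\frac{\beta\,\delta_{\max}}{\sqrt{C(k)\rho}}\sqrt n\,\Gamma_k+O(1),
\end{equation}
so all prices are positive for large $\gamma$. For any inputs, an agent's best trades then make \eqref{e:feas} an equality. With these trades, its payoff is a concave quadratic function of its inputs, and \eqref{e:stat} says that the gradient vanishes at $u_i^\ast$. Hence we have a competitive equilibrium.

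Since $\Gamma_k$ is a positive multiple of $\gamma$ and $\Delta_k$ does not depend on $\gamma$, \eqref{e:asym} shows that the ratio of the two sides of \eqref{e:main} tends to $1$ for every $k\in\mathcal T$. Moreover, let $\lambda^\dag$ be the smallest threshold for which \eqref{e:set} holds. Then $\max_k\lambda_k^\ast/\lambda^\dag\to1/\sqrt n$. For any $\kappa>\sqrt n$ and large $\gamma$, some price therefore exceeds the threshold $\lambda^\dag/\kappa$, although $\delta_{\max}$ lies in the set $\kappa\mathscr S_\ast$ for that threshold. Thus $\sqrt n$ is the largest factor by which $\mathscr S_\ast$ can be enlarged for all system data.
\end{example}

\section{CONCLUSIONS AND FUTURE WORKS}\label{s:end}

For quadratic MAS over a finite horizon, two feasible deviations give the price inequality \eqref{e:key}. Under Assumptions~\ref{a:quad} and~\ref{a:bounds}, this inequality implies both explicit social shaping theorems of \cite{source}, with an improvement by the factor $\sqrt n$. Both deviations only move inputs toward zero, so the proof is unchanged if each input is confined to a convex set containing the origin. State constraints can make either deviation infeasible, and we leave them for future work.

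\end{document}
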